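# The Best Risk-Calibrated Spectral Correction for High-Dimensional Markowitz Mean-Variance Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A spectral correction keeps the eigenvectors of the sample covariance matrix $S$ and changes its eigenvalues. We call it *risk-calibrated* if, for every nonrandom mean vector, the resulting Markowitz portfolio asymptotically has the risk that the investor requested. Suppose that the returns are linear transforms of i.i.d. variables with four moments and that $p/n\to y\in(0,1)$. The matrix $S/(1-y)^2$ is risk-calibrated, but it retains only the fraction $1-y$ of the optimal squared Sharpe ratio. For $y>1/2$ we construct an explicit estimator that is risk-calibrated for every sequence of positive definite covariance matrices and retains the fraction $1/(4y)$ on average over directions.

We then consider all locally Hölder corrections that are risk-calibrated for every well-conditioned covariance sequence with a given limiting spectrum. We characterize them by a quadratic singular integral equation. The largest average fraction they can retain is $1-y$ for $y\le1/2$ and $1/(4y)$ for $y>1/2$. Within this class, the rescaled sample covariance can be improved in every direction if and only if $y>1/2$. When the limiting sample spectral density is positive on a single interval, we solve the equation and show that these two estimators, in their respective ranges of $y$, are best in all directions simultaneously.

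**Keywords:** Markowitz mean-variance optimization, spectral correction, risk calibration, large random matrix.

**JEL Classification:** G11; C13.

## 1 Introduction

Our goal is to find the eigenvalue corrections that make a high-dimensional mean-variance (MV) portfolio meet its risk target, and to identify the best of them. We begin with the earlier work.

Bai, Liu, and Wong (2009) prove that the plug-in return overestimates the optimal return when the number of assets $p$ is comparable to the sample size $n$. Bai, Li, and Wong (2013) require a good estimator to handle both the return and the risk. They keep the sample eigenvectors and attach estimated population eigenvalues to them; see also Bai, Li, McAleer, and Wong (2016). This reduces the risk greatly. Even so, at $p/n=0.9$ their Table 5 reports risks between 1.37 and 2.14 times the target. This raises the question of which corrections remove the discrepancy entirely, whatever the mean vector.

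One answer is known. The plug-in risk is too large by the factor $(1-y)^{-2}$ in every direction, so a scalar adjustment repairs it (Pafka and Kondor, 2003; Shepard, 2009; El Karoui, 2013). The adjusted portfolio, however, loses almost all of the optimal Sharpe ratio as $y\to1$.

Nonlinear corrections have been optimized for other criteria. Ledoit and Péché (2011) and Ledoit and Wolf (2017) use criteria averaged over directions. Donoho and Ghorbani (2018) treat the worst-case Sharpe ratio in the spiked model. Robinson and Latimer (2025) optimize a signal-to-noise ratio under a prior on the signal by solving a linear singular integral equation. Stark, Köstenberger, and Dörnemann (2026) obtain limiting prediction risks for continuous spectral filters. To our knowledge, no earlier work determines the risk-calibrated corrections or gives one that improves on the scalar adjustment.

We show that risk calibration is equivalent to a quadratic integral equation, and that the best solution changes at $y=1/2$. The equation is a continuum form of the quadratic Bethe equations of Richardson-Gaudin models (Faribault, El Araby, Sträter, and Gritsev, 2011). Square-root solutions subject to a "gap equation" are familiar in that subject; see Shen, Isaac, and Links (2020) for an integral equation of this kind. Our contributions are the equivalence with calibration, the estimator, and the classification and optimality theorems.

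Section 2 defines calibration, and Section 3 collects the random matrix theory. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 The Mean-Variance Principle and Calibration

Results taken from the literature are labeled *Propositions*. Those proved here are labeled *Theorems* or *Lemmas*.

For $p$ assets with mean $\mu$ and covariance $\Sigma$, the MV problem is
$$R=\max\ \mathbf c^T\mu\quad\text{subject to}\quad \mathbf c^T\mathbf 1\le1,\quad \mathbf c^T\Sigma\mathbf c\le\sigma_0^2. \tag{2.1}$$
We use its standard solution (see Bai, Liu, and Wong, 2009) in Lagrangian form.

**Proposition 2.1.** *If $\mu$ is not a multiple of $\mathbf 1$, then*
$$R=\min_{\eta\ge0}\Big\{\eta+\sigma_0\sqrt{\mathbf v^T\Sigma^{-1}\mathbf v}\Big\},\qquad \mathbf v=\mu-\eta\mathbf 1,$$
*and $\mathbf c=\sigma_0\Sigma^{-1}\mathbf v/\sqrt{\mathbf v^T\Sigma^{-1}\mathbf v}$ at the minimizing $\eta$.*

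Replacing $\Sigma$ by an estimator in these formulas leads to two requirements.

**Definition 2.1.** An estimator $\widehat\Sigma$ is **risk-calibrated** along a sequence $\Sigma=\Sigma_p$ if, for all nonrandom $\mathbf v=\mathbf v_p\ne0$,
$$\frac{\mathbf v^T\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1}\mathbf v}{\mathbf v^T\widehat\Sigma^{-1}\mathbf v}\longrightarrow1 .$$
It is **return-calibrated** if $\mathbf v^T\widehat\Sigma^{-1}\mathbf v/\mathbf v^T\Sigma^{-1}\mathbf v\to1$ for all such $\mathbf v$.

Limits of random quantities are in probability. We write $X\approx X'$ if $\mathbf a^T(X-X')\mathbf b\to0$ for all nonrandom vectors $\mathbf a,\mathbf b$ of bounded norm. Put
$$M=\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}.$$
For the estimators in our theorems, $\|M\|$ and $\|M^{-1}\|$ are bounded with probability tending to one. Risk calibration then means $M^2\approx M$, and return calibration means $M\approx I$.

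Let $\mathbf a=\Sigma^{-1/2}\mu/\|\Sigma^{-1/2}\mu\|$. The portfolio $\widehat\Sigma^{-1}\mu$ retains the fraction $(\mathbf a^TM\mathbf a)^2/\mathbf a^TM^2\mathbf a$ of the optimal squared Sharpe ratio $\mu^T\Sigma^{-1}\mu$. Under risk calibration this fraction is $\mathbf a^TM\mathbf a+o_P(1)$. We therefore call $p^{-1}\operatorname{tr}M$ the **average efficiency** of a risk-calibrated estimator.

## 3 Large Dimensional Random Matrix Theory

Throughout, $\mathbf x_k=\mu+\Sigma^{1/2}\mathbf y_k$ for $k=1,\dots,n$, with $\Sigma$ nonrandom and positive definite. The entries of the $\mathbf y_k$ come from a real i.i.d. array with mean 0, variance 1, and finite fourth moment. We assume $y_n=p/n\to y\in(0,1)$ and write
$$S=\frac1n\sum_{k=1}^n(\mathbf x_k-\bar{\mathbf x})(\mathbf x_k-\bar{\mathbf x})^T=\Sigma^{1/2}Z\Sigma^{1/2}.$$

**Proposition 3.1** (Bai and Yin, 1993; Xiao and Zhou, 2010). *There is a constant $K$ such that the event $\mathcal E=\{K^{-1}I\preceq Z\preceq KI\}$ has probability tending to one.*

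Let $H$ be a distribution with compact support in $(0,\infty)$. Let $\mathcal C(H)$ consist of all sequences $\Sigma_p$ with $\|\Sigma_p\|$ and $\|\Sigma_p^{-1}\|$ bounded whose spectral distributions converge to $H$. Eigenvalues outside the support of $H$ are allowed.

**Proposition 3.2** (Silverstein, 1995; Silverstein and Choi, 1995). *Along any sequence in $\mathcal C(H)$, the spectral distribution $F^S$ converges almost surely to a distribution $F$ that depends only on $(y,H)$. It has a continuous density and compact support in $(0,\infty)$. The functions*
$$A(z)=1-y\int\frac{s}{s-z}\,dF(s),\qquad u(z)=\frac z{A(z)}$$
*extend continuously from $\mathbb C^+$ to $(0,\infty)$. Moreover, $u$ maps $\mathbb C^+$ into itself and*
$$z=u+y\int\frac{tu}{u-t}\,dH(t). \tag{3.1}$$
*For real $z>0$ outside $\operatorname{supp}F$, we have $u(z)\notin\operatorname{supp}H$ and (3.1) still holds.*

Here $-1/u$ is the companion Stieltjes transform. Taking imaginary parts in (3.1), and then applying the Cauchy-Schwarz inequality to $A-1=y\int t(u-t)^{-1}dH$, gives
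$$y\int\frac{t^2}{|u-t|^2}\,dH(t)\le1,\qquad |A-1|\le\sqrt y. \tag{3.2}$$
Let $U=\{x:F'(x)>0\}=\{x>0:\Im u(x)>0\}$. Since $\Im A<0$ on $\mathbb C^+$, for each $t>0$ there is a probability measure $k_t$ with
$$\int\frac{dk_t(x)}{x-z}=\frac1{tA(z)-z}. \tag{3.3}$$
By (3.2), it is supported in $\operatorname{supp}F\cup[t(1-\sqrt y),t(1+\sqrt y)]$. By (3.1), $\int k_t\,dH(t)=F$.

Let $\mathcal H$ be the real functions on $(0,\infty)$ that are Hölder continuous on each compact interval. Writing $h[x,s]=(h(x)-h(s))/(x-s)$, define
$$\mathcal Lh(x)=(1-y)h(x)+yx\int h[x,s]\,dF(s).$$
Direct calculation gives
$$\mathcal Le_\zeta=A(-\zeta)e_\zeta,\qquad e_\zeta(x)=\frac x{x+\zeta},\quad\zeta\ge0. \tag{3.4}$$
For smooth $h$, these definitions and (3.4) make sense for any $F$ compactly supported in $(0,\infty)$, including $F^S$, with $h[x,x]=h'(x)$.

## 4 Risk-Calibrated Estimation

### 4.1 Rescaled plug-in estimators

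It is well known that $Z^{-1}\approx(1-y)^{-1}I$ and $Z^{-2}\approx(1-y)^{-3}I$; both also follow from Lemma 5.1. Thus $S/(1-y)$ is return-calibrated, while $S/(1-y)^2$ is risk-calibrated with efficiency $1-y$ in every direction.

### 4.2 The proposed estimator

Suppose $n/2<p<n$, and write $S=V\operatorname{diag}(l_1,\dots,l_p)V^T$.

**Step 1:** Find the unique $\hat b>0$ with $\sum_{j=1}^p(1+\hat bl_j)^{-1/2}=n-p$, and put $w_j=\sqrt{1+\hat bl_j}$.

**Step 2:** Compute
$$\hat h_i=\frac1{2n}\sum_{j=1}^p\frac{(1+w_i)(1+w_j)}{w_j(w_i+w_j)}.$$

**Step 3:** Set $\widehat\Sigma_*=V\operatorname{diag}(l_i/\hat h_i^2)V^T$.

The procedure uses no tuning parameter and no estimate of the population spectrum.

**Theorem 4.1.** *Let $1/2<y<1$. Along every sequence of positive definite matrices $\Sigma_p$:*

a. *$\widehat\Sigma_*$ is risk-calibrated;*

b. *its average efficiency converges to $1/(4y)$; and*

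c. *$4S\prec\widehat\Sigma_*\prec S/(1-y_n)^2$ whenever $S$ is invertible and $y_n>1/2$.*

No bound on the condition number is needed, so diverging factor eigenvalues are allowed. At $y=0.9$ the average efficiency rises from $0.1$ to about $0.278$, and it exceeds $1/4$ for all $y<1$.

Discarding all but $n/2$ assets and rescaling gives the same average. That rule, however, earns nothing when $\mu$ vanishes on the retained assets. By parts (a) and (c), $\widehat\Sigma_*$ is asymptotically at least as efficient as the plug-in estimator in every direction.

### 4.3 The limiting behavior of a general spectral correction

Fix $H$. A **spectral correction** is an estimator
$$\widehat\Sigma_g=V\operatorname{diag}\big(l_i/g(l_i)\big)V^T,\qquad g\in\mathcal H,\quad g>0.$$
The function $g$ may depend on $y$ and $H$. All limits are unchanged if $g$ is replaced by a data-dependent function converging to it locally uniformly. We say that $g$ is calibrated **for $H$** if $\widehat\Sigma_g$ is calibrated along every sequence in $\mathcal C(H)$.

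Limits of the following type are known (Bai, Miao, and Pan, 2007; Robinson and Latimer, 2025; Stark, Köstenberger, and Dörnemann, 2026). We prove the form that we need.

**Theorem 4.2.** *The operator $\mathcal L$ is a bijection of $\mathcal H$. For a spectral correction $g$, let $h=\mathcal L^{-1}g$. Along every sequence in $\mathcal C(H)$, we have $M\approx r_g(\Sigma)$ and $M^2\approx q_g(\Sigma)$, where*
$$r_g(t)=t\int\frac{g(x)}x\,dk_t(x)=\int h\,dk_t,\qquad q_g(t)=t\int\frac{h(x)^2}x\,dk_t(x).$$
*In particular, $p^{-1}\operatorname{tr}M\to\int r_g\,dH=\int h\,dF$.*

These limits lead to an exact criterion.

**Theorem 4.3.** *A spectral correction $g$ is risk-calibrated for $H$ if and only if $g=h^2$ for some $h\in\mathcal H$ satisfying*
$$h(x)^2=(1-y)h(x)+yx\int\frac{h(x)-h(s)}{x-s}\,dF(s),\qquad x>0. \tag{4.1}$$
*It is return-calibrated for $H$ if and only if $g\equiv1-y$. No spectral correction has both properties.*

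### 4.4 The best risk-calibrated correction

For $y\le1/2$ put $h_*\equiv1-y$. For $y>1/2$ put
$$h_*(x)=\frac y2\int\frac{(1+w(x))(1+w(s))}{w(s)\,(w(x)+w(s))}\,dF(s),\qquad w(x)=\sqrt{1+bx}, \tag{4.2}$$
where $b>0$ solves $y\int dF/w=1-y$. Write $g_*=h_*^2$ and $r_*=r_{g_*}$. Steps 1 to 3 apply (4.2) to $(y_n,F^S)$. Hence, for $y>1/2$, the estimators $\widehat\Sigma_*$ and $\widehat\Sigma_{g_*}$ have the same limits along $\mathcal C(H)$.

**Theorem 4.4.** *If a spectral correction $g$ is risk-calibrated for $H$, then*
$$\int r_g\,dH\le\begin{cases}1-y,&y\le1/2,\\ 1/(4y),&y>1/2.\end{cases}$$
*The correction $g_*$ is risk-calibrated for $H$ and attains the bound. For $y<1/2$, equality forces $g=(1-y)^2$ on $\operatorname{supp}F$. For $y>1/2$, we have $r_*(t)>1-y$ for every $t>0$.*

Thus an improvement on $S/(1-y)^2$ in every direction exists in this class exactly when $y>1/2$. Both the threshold and the bound are independent of $H$.

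Attaching the population eigenvalues to $V$ gives $\det M=1$, and hence $p^{-1}\operatorname{tr}M\ge1$. The oracle of Ledoit and Péché (2011) gives $p^{-1}\operatorname{tr}M=1$. By Theorem 4.4, no spectral correction that reproduces either one is risk-calibrated for $H$.

For a single spectral cluster we can say more. Call a nonconstant real polynomial $P$ of degree at most two **admissible** if $P(0)=1$, $P>0$ on $[0,\infty)$, and $\phi=\sqrt P$ satisfies
$$y\int\frac{dF}{\phi}=1-y. \tag{4.3}$$
For such $P$, define
$$h_P(x)=\frac12-\frac y2\int\frac{s\,\phi[x,s]}{\phi(s)}\,dF(s). \tag{4.4}$$

**Theorem 4.5.** *Every $h_P$ solves (4.1). Conversely, suppose that $U$ is an interval and that a spectral correction $g$ is risk-calibrated for $H$. Then $h=\mathcal L^{-1}g$ satisfies one of the following:*

a. *$h=1-y$ on $\operatorname{supp}F$ and $h\le1-y$ elsewhere; or*

b. *$h=h_P$ for an admissible $P$.*

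*In both cases $h\le h_*$, and therefore $r_g(t)\le r_*(t)$ for every $t>0$.*

### 4.5 The return and risk of the estimated allocation

Let $\hat{\mathbf c}$ solve (2.1) with $(\bar{\mathbf x},\widehat\Sigma)$ in place of $(\mu,\Sigma)$, and put $\widehat R=\hat{\mathbf c}^T\bar{\mathbf x}$. Let
$$\Delta=\min_{\eta\in\mathbb R}\|\Sigma^{-1/2}(\mu-\eta\mathbf 1)\|.$$
In the setting of Bai, Liu, and Wong (2009), $\Delta$ is of order $\sqrt n$.

**Theorem 4.6.** *Suppose $\Delta\to\infty$. Take either $\widehat\Sigma_*$ under the conditions of Theorem 4.1, or a spectral correction that is risk-calibrated for $H$ along a sequence in $\mathcal C(H)$. For any sequence $\sigma_0>0$,*
$$\hat{\mathbf c}^T\Sigma\hat{\mathbf c}/\sigma_0^2\to1,\qquad\hat{\mathbf c}^T\mu/\widehat R\to1.$$
*In the second case also $\widehat R/R_g\to1$, where*
$$R_g=\min_{\eta\ge0}\Big\{\eta+\sigma_0\sqrt{(\mu-\eta\mathbf 1)^T\Sigma^{-1}r_g(\Sigma)(\mu-\eta\mathbf 1)}\Big\}.$$

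The allocation therefore meets its risk target and earns, in expectation, the return it reports. Since $R_g$ increases with $r_g$, the ordering in Theorem 4.5 also orders the returns, whether or not the budget constraint binds.

## 5 Proofs

Below, $K$ denotes constants that do not depend on $n$.

### 5.1 Resolvent identities

The following lemma uses the standard leave-one-out method (Silverstein, 1995). Identities of its second kind also underlie generalized cross-validation.

**Lemma 5.1.** *Let $T_1,T_2\succeq0$ be nonrandom, $G_i=(Z+T_i)^{-1}$, and $\hat A_i=1-n^{-1}\operatorname{tr}ZG_i$. Then*
$$G_1Z\approx\hat A_1G_1,\qquad G_1ZG_2\approx\hat A_1\hat A_2G_1G_2. \tag{5.1}$$
*There are nonrandom $A_n\in[1-y_n,1]$ such that $\hat A_1-A_n\to0$ and $G_1\approx(A_nI+T_1)^{-1}$.*

*Proof.* First suppose $T_i\succeq\varepsilon I$, and replace $Z$ by $Z^0=n^{-1}\sum\mathbf y_k\mathbf y_k^T$. Let $G_{ik}$ be $G_i$ with observation $k$ deleted, and let $\theta_{ik}=(1+\mathbf y_k^TG_{ik}\mathbf y_k/n)^{-1}$. Then
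$$G_i\mathbf y_k=\theta_{ik}G_{ik}\mathbf y_k,\qquad\hat A_i=\frac1n\sum_k\theta_{ik}.$$
Given the other observations, $\mathbf y_k^TG_{ik}\mathbf y_k/n$ has mean $\operatorname{tr}G_{ik}/n$ and variance $O(1/n)$. Also $|\operatorname{tr}G_i-\operatorname{tr}G_{ik}|\le1/\varepsilon$, so the Efron-Stein inequality gives $\operatorname{Var}(\operatorname{tr}G_i/n)=O(1/n)$. Hence $\theta_{ik}$ and $\hat A_i$ both differ from $(1+\mathbb E\operatorname{tr}G_i/n)^{-1}$ by $o(1)$ in $L^2$, uniformly in $k$.

Next,
$$\mathbf a^TG_1Z^0G_2\mathbf b=\frac1n\sum_k\theta_{1k}\theta_{2k}(\mathbf y_k^TG_{1k}\mathbf a)(\mathbf y_k^TG_{2k}\mathbf b).$$
The variables $\xi_k=(\mathbf y_k^TG_{1k}\mathbf a)(\mathbf y_k^TG_{2k}\mathbf b)-\mathbf a^TG_{1k}G_{2k}\mathbf b$ are bounded in $L^2$ and have mean zero given the other observations. The Sherman-Morrison formula gives
$$\|(G_i-G_{ik})\mathbf a\|^2\le\frac{(\mathbf y_k^TG_{ik}\mathbf a)^2}{4n\varepsilon}. \tag{5.2}$$
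For $l\ne k$, let $\xi_{kl}$ be $\xi_k$ with observation $l$ also deleted. Then $\mathbb E\xi_{kl}\xi_l=0$, and (5.2), applied to this deletion, gives $\|\xi_k-\xi_{kl}\|_{L^2}=O(n^{-1/2})$. Thus $n^{-1}\sum\xi_k\to0$ in $L^2$. With (5.2), this proves the second relation in (5.1).

The same argument with $G_2$ replaced by $I$ and $\theta_{2k}$ by 1 proves the first relation. With $\xi_k=\mathbf y_k^TG_{ik}\mathbf a$, it proves $\bar{\mathbf y}^TG_i\mathbf a\to0$.

Now restore $Z=Z^0-\bar{\mathbf y}\bar{\mathbf y}^T$. Since $\|\bar{\mathbf y}\|=O_P(1)$, the resolvent identity and the last limit show that $G_i\mathbf a$ changes by $o_P(1)$ in norm. By interlacing, $\hat A_i$ changes by at most $1/n$. So (5.1) holds for $Z$.

For general $T_i$, adding $\varepsilon I$ changes $G_i$ and $\hat A_i$ by at most $K\varepsilon$ on $\mathcal E$. Letting $\varepsilon\downarrow0$ proves (5.1) and shows that $\hat A_1$ concentrates at its median $A_n$. Finally,
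$$G_1(A_nI+T_1)-I=A_nG_1-G_1Z\approx0.$$
Multiplying by the bounded nonrandom matrix $(A_nI+T_1)^{-1}$ completes the proof. ∎

### 5.2 Explicit solutions and the proof of Theorem 4.1

For a function $h$, put
$$B(z)=yz\int\frac{h(s)}{z-s}\,dF(s),\qquad D(z)=A(z)^2-4B(z).$$
With $x=\Re z>0$,
$$B(z)=h(x)\big(A(z)-1+y\big)-yz\int\frac{h(x)-h(s)}{z-s}\,dF(s).$$
Thus, for $x>0$ outside $\operatorname{supp}F$,
$$D(x)=\big(A(x)-2h(x)\big)^2+4\big(\mathcal Lh(x)-h(x)^2\big). \tag{5.3}$$
If $F$ is as in Proposition 3.2 and $h\in\mathcal H$, the last integrand is bounded by $K|x-s|^{\kappa-1}$ for some $\kappa>0$. Then $D$ extends continuously from $\mathbb C^+$ to $(0,\infty)$, and (5.3) holds for all $x>0$.

**Lemma 5.2.** *For any distribution $F$ compactly supported in $(0,\infty)$ and any admissible $P$, we have $h_P^2=\mathcal Lh_P$.*

*Proof.* Put $\rho(ds)=ys\,dF(s)$, so that $A(z)=1+\int\rho(ds)/(z-s)$. Define
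$$W_P(z)=\int\frac{\rho(ds)}{\phi(s)(z-s)}.$$
For $x>0$ outside the support, $A-\phi W_P=2h_P$. If $P_2$ is the quadratic coefficient of $P$, partial fractions give
$$\frac{\phi(s)\phi(s')-P(z)}{(z-s)(z-s')}=-P_2-\phi[s,s']\Big(\frac{\phi(s)}{z-s}+\frac{\phi(s')}{z-s'}\Big).$$
Divide by $\phi(s)\phi(s')$ and integrate against $\rho\otimes\rho$. The left side becomes $(A-1)^2-PW_P^2$, and we obtain
$$A^2-PW_P^2=\text{constant}+4\int\frac{h_P(s)\rho(ds)}{z-s}.$$
The last integral differs from $B$ by a constant, so $D-PW_P^2$ is constant. It vanishes at $z=0$ by (4.3). Now (5.3) gives $h_P^2=\mathcal Lh_P$ outside the support. Both sides are real analytic on $(0,\infty)$, so they agree everywhere. ∎

Let $y>1/2$ and $P=1+bx$. Using $s\,w[x,s]=(w(s)^2-1)/(w(x)+w(s))$ and $y\int(1+1/w)\,dF=1$ in (4.4), we find $h_P=h_*$. Symmetrizing the double integral gives
$$\int h_*\,dF=\frac y4\Big(\int\frac{1+w}w\,dF\Big)^2=\frac1{4y}. \tag{5.4}$$
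With $J(v,v')=(v-1)(v'-1)/(v+v')$, formula (4.2) also reads
$$h_*(x)=1-y+\frac y2\int\frac{J(w(x),w(s))}{w(s)}\,dF(s). \tag{5.5}$$
Hence $h_*$ increases strictly from $1-y$ at zero to $1/2$ at infinity. The elementary integral
$$\frac1{v+v'}=\frac1\pi\int_0^\infty\frac{\sqrt\tau\,d\tau}{(\tau+v^2)(\tau+v'^2)}$$
yields
$$J(w(x),v')=\frac{v'^2-1}\pi\int_0^\infty\frac{\sqrt\tau\;e_{(1+\tau)/b}(x)}{(\tau+1)(\tau+v'^2)}\,d\tau.$$
Therefore $h_*=\int e_\zeta\,\omega(d\zeta)$ for a positive measure $\omega$ of mass $1/2$ on $[0,\infty)$.

*Proof of Theorem 4.1.* Apply these facts to $(y_n,F^S)$, obtaining $\hat h=\int e_\zeta\,\hat\omega(d\zeta)$. Part (c) follows from $1-y_n<\hat h<1/2$. It also bounds $M$ and $M^{-1}$ on $\mathcal E$.

Let $G_\zeta$ and $\hat A_\zeta$ be the quantities in Lemma 5.1 for $T=\zeta\Sigma^{-1}$. Then $G_\zeta=\Sigma^{1/2}(S+\zeta I)^{-1}\Sigma^{1/2}$ and $\hat A_\zeta=1-n^{-1}\operatorname{tr}e_\zeta(S)$. We have $\widehat\Sigma_*^{-1}=S^{-1}\hat h(S)^2$. Expanding the square gives one formula for $M$, and Lemma 5.2 with (3.4) gives another:
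$$M=\iint G_\zeta ZG_{\zeta'}\,\hat\omega(d\zeta)\hat\omega(d\zeta')=\int\hat A_\zeta G_\zeta\,\hat\omega(d\zeta).$$
Consequently,
$$M^2-M=\iint\big(\hat A_\zeta\hat A_{\zeta'}G_\zeta G_{\zeta'}-G_\zeta ZG_{\zeta'}\big)\,\hat\omega(d\zeta)\hat\omega(d\zeta'). \tag{5.6}$$

Since $\hat\omega$ is random, we need (5.1) uniformly in $\zeta$ and $\zeta'$. Fix a sequence of unit vectors $\mathbf a$, and put
$$\psi(\zeta)=\mathbf a^TG_\zeta\mathbf a+(1-\hat A_\zeta).$$
Both summands are continuous, decrease to zero, and are bounded on $\mathcal E$. Let $\bar\psi(\zeta)=\mathbb E[\psi(\zeta);\mathcal E]$. For fixed $m$, choose nonrandom points $0=\zeta_0<\dots<\zeta_m=\infty$ with $\bar\psi(\zeta_j)=(1-j/m)\bar\psi(0)$. Lemma 5.1 gives $\psi(\zeta_j)-\bar\psi(\zeta_j)\to0$. On $\mathcal E$, for $\zeta\in[\zeta_j,\zeta_{j+1}]$,
$$|\hat A_\zeta-\hat A_{\zeta_j}|+\|(G_{\zeta_j}-G_\zeta)\mathbf a\|^2\le K\big(\psi(\zeta_j)-\psi(\zeta_{j+1})\big)\le K/m+o_P(1).$$
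Apply (5.1) at the grid points and then let $m\to\infty$. Both relations, tested against $\mathbf a$, hold uniformly in $\zeta,\zeta'$. With (5.6), this proves (a).

The first relation also gives $\mathbf a^T\big(M-\int G_\zeta Z\,\hat\omega(d\zeta)\big)\mathbf a\to0$. This quantity is bounded on $\mathcal E$, and the sequence $\mathbf a$ was arbitrary, so we may average over the coordinate vectors. Since $\operatorname{tr}G_\zeta Z=\operatorname{tr}e_\zeta(S)$, (5.4) gives
$$p^{-1}\operatorname{tr}M=p^{-1}\operatorname{tr}\hat h(S)+o_P(1)=\frac1{4y_n}+o_P(1).$$
This proves (b). ∎

### 5.3 Proofs of Theorems 4.2 and 4.3

We use two approximation facts. Let $I\subset(0,\infty)$ be a compact interval containing $\operatorname{supp}F$, and let $0<\kappa'<\kappa<1$.

First, integrating $h[x,s]$ against a bounded density on $I$ is a bounded map from $C^\kappa(I)$ to $C^{\kappa'}(I)$. Indeed, for $|x-x'|=d$, splitting the integral at $|s-x|=2d$ bounds its increment by $K\|h\|_{C^\kappa}d^\kappa(1+|\log d|)$.

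Second, each $h\in C^\kappa(I)$ is a $C^{\kappa'}$-limit of linear combinations of the $e_\zeta$. Their $C^1$-closure contains all polynomials, as one sees from $e_0=1$ and an expansion in $1/\zeta$. Mollification does the rest.

*Proof of Theorem 4.2.* By (3.2), $1/A(z)=1+\int\nu(ds)/(s-z)$, where $\nu$ has a bounded density on $\operatorname{supp}F$. The operator
$$g\longmapsto\frac{g(x)}{1-y}-x\int g[x,s]\,\frac{\nu(ds)}s$$
multiplies $e_\zeta$ by $1/A(-\zeta)$. By (3.4) and the approximation facts, it is a two-sided inverse of $\mathcal L$ on $\mathcal H$.

Since $\hat A_\zeta\to A(-\zeta)$, Lemma 5.1 gives $(S+\zeta I)^{-1}\approx(A(-\zeta)\Sigma+\zeta I)^{-1}$. By (3.3) and uniform approximation, every continuous $\varphi$ satisfies
$$\varphi(S)\approx\tilde\varphi(\Sigma),\qquad\tilde\varphi(t)=\int\varphi\,dk_t. \tag{5.7}$$
Taking $\varphi=g/x$ gives the limit of $M$.

If $h$ is a linear combination of the $e_\zeta$, then (3.4) and (5.1) give
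$$M^2\approx\Sigma^{1/2}S^{-1}h(S)^2\Sigma^{1/2}.$$
This extends to all $h\in\mathcal H$ by approximation, and (5.7) gives $q_g$.

For $h=e_\zeta$, both expressions for $r_g(t)$ equal $tA(-\zeta)/(tA(-\zeta)+\zeta)$. They therefore agree for all $h\in\mathcal H$. Averaging over coordinates and using $\int k_t\,dH=F$ gives the limit of the trace. ∎

**Lemma 5.3.** *If $\varphi$ is continuous on $(0,\infty)$ and $\int\varphi\,dk_t=0$ for all $t>0$, then $\varphi\equiv0$.*

*Proof.* Let
$$\Omega=\Big\{v\in\mathbb C:\ y\int\frac{t^2}{|v-t|^2}\,dH(t)>1\Big\},$$
where the integral may be infinite. This set is open by Fatou's lemma. It has full $H$-measure, since $\liminf_{\varepsilon\downarrow0}H([t-\varepsilon,t+\varepsilon])/\varepsilon>0$ for $H$-almost every $t$. By (3.2), $u$ takes no value in $\Omega$.

For positive $t\in\Omega$, the transform (3.3) equals $1/(A(t-u))$ and is bounded. Thus $k_t$ has density $\frac t{\pi x}\Im\frac1{t-u(x)}$. Define the real-linear functional
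$$\Lambda(f)=\int_U\frac{\varphi(x)}x\,\Im f(x)\,dx.$$
By hypothesis it annihilates $(u-t)^{-1}$ for all these $t$. Partial fractions show that it annihilates products of such functions with distinct $t$. Repeated factors follow by continuity, because $\Omega$ is open.

Put $s_j=\int t^j(u-t)^{-1}dH(t)$ for $j\ge0$. By (3.2), $\int|u-t|^{-1}dH$ is bounded on $U$. Fubini's theorem shows that $\Lambda$ annihilates the real span $\mathcal A$ of all nonempty products of the $s_j$. It also annihilates the real polynomials $\mathbb R[x]$. With $m_j=\int t^jdH$, we have on $U$
$$us_j=m_j+s_{j+1},\qquad x=u+ym_1+ys_2.$$
Hence $\mathbb R[x]+\mathcal A$ contains $u$ and is closed under multiplication by $x$. It follows that $\Lambda(x^ju)=0$ for every $j\ge0$. The Weierstrass theorem gives $\varphi=0$ on $U$, and so on $\operatorname{supp}F$.

Finally, take $x_0>0$ outside the support and let $t=u(x_0)$, which is positive by (3.2). By (3.1), $x_0$ is the only positive zero of $tA(x)-x$ outside the support. The part of $k_t$ outside $\operatorname{supp}F$ is therefore a nonzero atom at $x_0$. Thus $\varphi(x_0)=0$. ∎

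*Proof of Theorem 4.3.* Every $t>0$ is an eigenvalue along some sequence in $\mathcal C(H)$. Testing on its eigenvector, Theorem 4.2 shows that risk calibration is equivalent to $q_g\equiv r_g$. By Lemma 5.3, this means $h^2=g=\mathcal Lh$.

Likewise, return calibration means $\int h\,dk_t\equiv1$. This is equivalent to $h\equiv1$, that is, $g\equiv1-y$. The function $h\equiv1$ does not solve (4.1). ∎

### 5.4 Proof of Theorem 4.4

By (4.1) and (5.3), $D(x)\ge0$ for large real $x$. Therefore
$$0\le D(\infty)=1-4y\int h\,dF.$$
This proves the bound for $y\ge1/2$.

Let $y<1/2$ and $c=2(1-y)>1$. The function $1/(A-c)$ maps $\mathbb C^+$ into itself. It is analytic near $(-\infty,0]$ and at infinity, where $A\le1$. Hence
$$\frac1{A(z)-c}=\frac1{1-c}+\int\frac{\chi(ds)}{s-z}$$
for a positive measure $\chi$ compactly supported in $(0,\infty)$. This measure has positive density on $U$. We claim that
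$$\int(\mathcal Lf-cf)(s)\,\frac{\chi(ds)}s=-\frac y{1-2y}\int f\,dF,\qquad f\in\mathcal H.$$
For $f=e_\zeta$, both sides equal $(1-A(-\zeta))/(1-c)$. The general case follows by approximation.

For $f=h-(1-y)$, equation (4.1) reads $\mathcal Lf-cf=f^2$. Thus
$$\int h\,dF=1-y-\frac{1-2y}y\int\big(h(s)-1+y\big)^2\,\frac{\chi(ds)}s.$$
This proves the bound and the equality statement.

The function $h_*$ solves (4.1), directly for $y\le1/2$ and by Lemma 5.2 for $y>1/2$. The remaining claims follow from (5.4), (5.5), and $r_*(t)=\int h_*\,dk_t$. ∎

### 5.5 Proof of Theorem 4.5

The first assertion is Lemma 5.2. For the converse, let $U=(x_-,x_+)$, and let $\mathcal D$ be the Riemann sphere with the slit $[x_-,x_+]$ removed. The function $D$ is bounded and analytic on $\mathcal D$, and is continuous up to each side of the slit. By (5.3),
$$D(x)=(A(x)-2h(x))^2\quad(x>0),\qquad D(0)=(1-y)^2, \tag{5.8}$$
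with boundary values taken from above.

*Step 1: $D$ has zero or two zeros in $\mathcal D$, counted with multiplicity.* On $U$, the number $A-2h$ is not real, so $D\notin[0,\infty)$. Take $\varepsilon>0$ different from $D(x_\pm)$. Along either side of the slit, $D-\varepsilon$ does not vanish and has a continuous argument in $[0,2\pi]$. By the argument principle it has at most two zeros in $\mathcal D$. Letting $\varepsilon\downarrow0$, Hurwitz's theorem gives the same bound for $D$.

Nonreal zeros occur in conjugate pairs. The real points of $\mathcal D$, including infinity, form an arc on which $D$ is positive near both ends. So the number of real zeros is also even.

*Step 2: factorization.* Let $P$ be the real polynomial with $P(0)=1$ whose zeros are the finite zeros of $D$. If $D$ has two zeros, the only zero of $D/P$ is a double zero at infinity. If $D$ has none, then $P=1$. Since $\mathcal D$ is simply connected, in both cases $D=PW^2$ with $W$ bounded and analytic. As $W(0)$ is real and nonzero, $W(\bar z)=\overline{W(z)}$.

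By (5.8), positive zeros of $P$ have even order, so $P>0$ on the slit. Because $U$ is connected, we may choose the sign of $W$ so that $A-2h=\phi W$ on the upper side, where $\phi=\sqrt P$. Then $\Im W=\Im A/\phi$ there. Cauchy's formula gives
$$W=W(\infty)+W_P,$$
with $W_P$ defined as in Lemma 5.2.

*Step 3: the possible solutions.* If $P=1$, then $W-A$ is constant, so $h$ is constant on the slit. Otherwise $W(\infty)=0$. The identity $W(0)^2=(1-y)^2$ then gives (4.3), and (4.4) holds for $h$ on the slit.

If $P$ has a positive zero, that zero is double. Then $\phi$ is affine on the slit, and $h$ is again constant there. If a nonconstant $P$ has no positive zero, it is admissible. In that case $\phi W_P$ is continuous and nonzero on $(0,x_-]\cup[x_+,\infty)$. The sign in $A-2h=\pm\phi W_P$ cannot change, so $h=h_P$ everywhere.

It remains to treat $h$ constant on the slit. By (4.1) and $g>0$, the constant is $1-y$. Then $D=(A-2(1-y))^2$, so outside the slit $h(x)$ equals $1-y$ or $A(x)-(1-y)$. On $(0,x_-]$ we have $A<1-y$, so the two branches never meet and $h=1-y$. On $[x_+,\infty)$ the function $A$ decreases strictly. There $h$ can change branch only where $A=2(1-y)$, and beyond that point the second branch is smaller. This is case (a).

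*Step 4: comparison with $h_*$.* Since $h_*\ge1-y$, only case (b) needs attention. Substitute $\phi[x,s]=\phi[0,s]+x\phi[0,x,s]$ into (4.4), where $\phi[0,x,s]$ is the second divided difference. Using (4.3),
$$h_P(x)=1-y-\frac y2\int\frac{xs\,\phi[0,x,s]}{\phi(s)}\,dF(s). \tag{5.9}$$
If $P$ has nonreal roots, then $\phi$ is convex and $h_P\le1-y$.

Otherwise $P=(1+\alpha x)(1+\beta x)$ with $\alpha\ge\beta\ge0$ and $\alpha>0$, and (4.3) forces $y>1/2$. If $\beta=0$, then $h_P=h_*$. If $\alpha=\beta$, then $h_P=1-y$.

Suppose $\alpha>\beta>0$, and put $v(x)=\sqrt{(1+\alpha x)/(1+\beta x)}$. The identities
$$\frac{\phi(x)-1}x=\beta+\frac{\alpha-\beta}{1+v(x)},\qquad v(x)^2-v(s)^2=\frac{(\alpha-\beta)(x-s)}{(1+\beta x)(1+\beta s)}$$
give $-xs\,\phi[0,x,s]=J(v(x),v(s))$.

Both $\phi$ and $w$ satisfy (4.3). Hence $\phi(s)^2-w(s)^2=s(\alpha+\beta-b+\alpha\beta s)$ changes sign at some $s_0>0$. It follows that $b>\alpha+\beta$ and $1\le v\le w$. Since $J$ is nondecreasing in each variable on $[1,\infty)^2$,
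$$\int\frac{J(v(x),v(s))}{\phi(s)}\,dF(s)\le\int\frac{J(w(x),w(s))}{\phi(s)}\,dF(s)\le\int\frac{J(w(x),w(s))}{w(s)}\,dF(s).$$
The second inequality holds because $1/w-1/\phi$ has integral zero and the sign of $s-s_0$, while $J(w(x),w(s))$ increases with $s$. Comparing (5.9) with (5.5) gives $h_P\le h_*$. Integration against $k_t$ gives $r_g\le r_*$. ∎

### 5.6 Proof of Theorem 4.6

Put $\mathbf a_\eta=\Sigma^{-1/2}(\mu-\eta\mathbf 1)$ and $\hat{\mathbf a}_\eta=\mathbf a_\eta+\bar{\mathbf y}$. Since $\|\bar{\mathbf y}\|=O_P(1)$ and $\|\mathbf a_\eta\|\ge\Delta\to\infty$, these vectors differ by $o_P(\|\mathbf a_\eta\|)$, uniformly in $\eta$. By Proposition 2.1, with probability tending to one,
$$\widehat R=\min_{\eta\ge0}\Big\{\eta+\sigma_0\sqrt{\hat{\mathbf a}_\eta^TM\hat{\mathbf a}_\eta}\Big\},\qquad\frac{\hat{\mathbf c}^T\Sigma\hat{\mathbf c}}{\sigma_0^2}=\frac{\hat{\mathbf a}_\eta^TM^2\hat{\mathbf a}_\eta}{\hat{\mathbf a}_\eta^TM\hat{\mathbf a}_\eta},$$
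the latter at the minimizing $\eta$.

All the $\mathbf a_\eta$ lie in one nonrandom plane, and a relation $\approx$ holds uniformly over the unit vectors of that plane. Thus $M^2\approx M$ gives the risk limit, and $M\approx r_g(\Sigma)$ gives $\widehat R/R_g\to1$. Finally,
$$\widehat R-\hat{\mathbf c}^T\mu=\hat{\mathbf c}^T\Sigma^{1/2}\bar{\mathbf y}=O_P(\sigma_0),$$
whereas $\widehat R\ge\sigma_0\Delta/K$ with probability tending to one. ∎

## 6 Conclusions

Within the class of Section 4.3, no spectral correction both estimates the optimal return consistently and meets the risk target. Among those that meet the risk target, rescaling the sample covariance is best on average when $y\le1/2$. When $y>1/2$, the estimator $\widehat\Sigma_*$ is better in every direction and attains the optimal average efficiency $1/(4y)$. If the limiting spectral density is positive on a single interval, these optimality statements hold direction by direction.

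The optimality theorems concern locally Hölder corrections, and they require calibration also when the population has outlying eigenvalues. Estimators that give up this requirement can have higher Sharpe ratios. We have not treated $y\ge1$, estimators that change the sample eigenvectors, or direction-by-direction optimality for several spectral clusters.
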